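\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\w}{\mathbf w}
\newcommand{\x}{\mathbf x}
\newcommand{\cb}{\mathbf c}
\newcommand{\WCal}{\mathcal W}
\newcommand{\XCal}{\mathcal X}
\newcommand{\HCal}{\mathcal H}
\newcommand{\SCal}{\mathcal S}
\newcommand{\BCal}{\mathcal B}
\newcommand{\DCal}{\mathcal D}
\newcommand{\ZCal}{\mathcal Z}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\sign}{\operatorname{sign}}

\title{\bf The Limits of Anchoring in Bayesian Regression Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

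\begin{document}
\maketitle

\begin{abstract}
In a Bayesian regression game, an uninformed learner faces a data generator with a private type, and an equilibrium solves a variational inequality in an $L^2$ space. Gradient methods in Hilbert space are in general only weakly convergent, so Guo, Jordan and Lin added Halpern anchoring to the projected reflected gradient method to obtain convergence in mean square. We study how far this guarantee can be improved. First, we prove that anchoring is unnecessary: the plain method converges in mean square in every smooth monotone Bayesian regression game with compact action sets. Second, we construct such a game, with seven regression parameters, in which the anchored method converges in mean square while the action of almost every type oscillates forever. The construction applies to every method that depends continuously on the game and selects the least-norm equilibrium. Third, we show that the first result depends on the learner being uninformed. With private information on both sides, the plain method can fail to converge even in probability, in a zero-sum game with independent types and two pure actions per player.
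\end{abstract}

\section{Introduction}
A learner who trains a model against an adversary seldom knows what the adversary wants. Bayesian regression games~\cite{GSBS} express this by giving the adversary, called the data generator, a private vector of cost weights. The learner chooses one parameter vector, and the generator chooses a data matrix for each of its types. With a continuum of types, the equilibrium problem is infinite-dimensional.

Guo, Jordan and Lin~\cite{GJL} treat this problem as a variational inequality (VI) in Hilbert space. The projected reflected gradient method (PRG) of Malitsky~\cite{Mal} applies, but its general theory gives only weak convergence. They therefore propose PRG-IE, which also pulls each iterate slightly toward the origin, following Halpern~\cite{Hal}. They call this step inertial extrapolation; we call it anchoring. They prove convergence in mean square for strictly monotone games, and remark that monotonicity is enough.

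Two issues remain. A Bayesian regression game is a very special VI, since the types interact only through one finite-dimensional vector, so general counterexamples to strong convergence need not apply. Also, mean-square convergence is a statement about an average over types, whereas the generator knows its type and plays only that type's action. This leads to two questions. \textit{Is anchoring needed for strong convergence? Can the guarantee be improved so that the action of almost every type converges?}

\paragraph{Contributions.} For monotone games, the answer to both questions is no. First, PRG converges strongly without anchoring, even when equilibria are not unique. Second, and this is our main construction, PRG-IE can diverge for almost every type. In the same game, the coordinate that oscillates under PRG-IE converges almost surely under PRG. Strict monotonicity rules this behavior out. Third, PRG loses strong convergence once the learner also has a type. Table~\ref{tab} summarizes the results.

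\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Game & Convergence & PRG & PRG-IE\\
\midrule
Strictly monotone & mean square & yes (Theorem~\ref{thm:strong}) & yes \cite{GJL}\\
 & almost sure & yes (Proposition~\ref{prop:as}) & yes (Proposition~\ref{prop:as})\\
Monotone & mean square & \textbf{yes} (Theorem~\ref{thm:strong}) & yes (Proposition~\ref{prop:least})\\
 & almost sure & not settled here & \textbf{no} (Theorem~\ref{thm:diverge})\\
Monotone, both players informed & mean square & \textbf{no} (Theorem~\ref{thm:two}) & yes (Proposition~\ref{prop:least})\\
\bottomrule
\end{tabular}
\caption{Convergence guarantees with compact action sets.}\label{tab}
\end{table}

\paragraph{Organization.} Section~\ref{sec:prelim} fixes the model and the algorithms. Sections~\ref{sec:plain}, \ref{sec:anchor} and~\ref{sec:two} state the three results and explain their ideas. Section~\ref{sec:concl} concludes. All proofs are in the appendix.

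\paragraph{Notation.} We write $\|\cdot\|$ for Euclidean, Frobenius and $L^2$ norms, and $\|\cdot\|_\infty$ for the supremum norm. The projection onto a closed convex set $\SCal$ is $P_\SCal$. Expectations and the words ``almost surely'' refer to the generator's type. All algorithms are deterministic.

\subsection{Related Work}
The VI formulation of general Bayesian games is due to Ui~\cite{Ui}. The closest result to ours is~\cite[Theorem~3.2]{GJL}.

\paragraph{Weak and strong convergence.} Strong convergence can fail for the proximal point method~\cite{Gul} and for alternating projections~\cite{Hun}. Recent examples cover Douglas--Rachford splitting~\cite{BLW}, Ces\`aro means~\cite{BT1} and FISTA~\cite{BT2}. These use specially built convex functions or cones in Hilbert space, whereas the constraints of a Bayesian game act on each type separately. Section~\ref{sec:two} borrows their idea of steering the iterates along a curve that converges only weakly; a Gaussian curve is used for this purpose in~\cite{BT2}. Positive results for projections between a lattice cone and certain subspaces of finite codimension appear in~\cite{BB,BM}. Our proof of Theorem~\ref{thm:strong} combines two classical principles: weak convergence to an extreme point is strong~\cite{Vis}, and so is Fej\'er monotone convergence to a set with interior~\cite{Mor}. Neither hypothesis need hold in our games.

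\paragraph{Almost sure convergence.} Menshov's divergent orthogonal series~\cite{Men} shows that projections onto nested subspaces of $L^2$ can diverge almost everywhere. We borrow its mechanism, a moving spike built from many small steps. The difficulty is to produce such a spike when the types are coupled only through a fixed number of expectations. Bolte and Pauwels~\cite{BP} construct other pathologies of regularization paths in finite dimension.

\section{Bayesian Regression Games}\label{sec:prelim}
This section recalls the model of~\cite{GSBS,GJL} and the two algorithms.

\subsection{Basic setup}
The learner chooses $\w\in\WCal\subseteq\br^m$. The generator has a type $\cb\in\br^n$ with prior $q$, and chooses a matrix $\bar X\in\XCal\subseteq\br^{n\times m}$ with rows $\bar\x_i$. The costs are
\begin{equation}\label{eq:cost}
\theta_l(\w,\bar X)=\sum_{i=1}^n c_{l,i}f_l(\w,\bar\x_i,y_i)+\Omega_l(\w),\qquad
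\theta_d(\w,\bar X,\cb)=\sum_{i=1}^n c_if_d(\w,\bar\x_i,z_i)+\Omega_d(\bar X).
\end{equation}
Let $\Sigma$ be the set of measurable maps from types to $\XCal$. Put $\SCal=\WCal\times\Sigma$, $\HCal=\br^m\times L^2(q;\br^{n\times m})$ and
\[
T(\w,\sigma)=\big(\EE[\nabla_\w\theta_l(\w,\sigma(\cb))],\ \nabla_{\bar X}\theta_d(\w,\sigma(\cdot),\cdot)\big).
\]
\begin{assumption}\label{ass}
(i) $\WCal$ and $\XCal$ are compact, convex and contain the origin. (ii) Each cost is convex and differentiable in the player's own action on the whole space. Its gradient in that action is $L$-Lipschitz in $(\w,\bar X)$ for every type in the support of $q$. (iii) $T$ is monotone and $L$-Lipschitz on $\HCal$.
\end{assumption}
This is the setting of~\cite[Section~3]{GJL} with strict monotonicity relaxed to monotonicity. As in~\cite{Mal}, the conditions are imposed on the whole space because the algorithms evaluate $T$ outside $\SCal$. The Bayesian equilibria are the points $\beta_\star\in\SCal$ with $\langle T\beta_\star,\beta-\beta_\star\rangle\ge0$ for all $\beta\in\SCal$~\cite[Theorem~2.3]{GJL}. Since $\SCal$ is bounded, closed and convex, they form a nonempty closed convex set.

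\subsection{Two algorithms}
Fix a stepsize $0<\gamma<(\sqrt2-1)/L$ and initial points in $\SCal$. Write $\beta_t=(\w_t,\sigma_t)$ and $\bar\beta_t=2\beta_t-\beta_{t-1}$. For $t\ge1$, the updates are
\begin{align*}
\text{PRG:}\quad&\beta_{t+1}=P_\SCal(\beta_t-\gamma T\bar\beta_t),\\
\text{PRG-IE:}\quad&\beta_{t+1}=P_\SCal(\hat\beta_t-\gamma T\bar\beta_t),\qquad
\hat\beta_{t+1}=\tfrac1{2t}\hat\beta_t+\big(1-\tfrac1t\big)\beta_{t+1}.
\end{align*}
The second is~\cite[Algorithm~1]{GJL}. Its two sequences differ by $O(1/t)$ uniformly over types, so our statements apply to both. The next result supplies a proof of the remark in~\cite{GJL} on monotone games and identifies the limit.
\begin{proposition}\label{prop:least}
Let $T$ be monotone and $L$-Lipschitz on a Hilbert space, and let $\SCal\ni0$ be bounded, closed and convex. Then PRG-IE converges strongly to the least-norm solution of the VI.
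\end{proposition}

\section{Projected Reflected Gradient without Anchoring}\label{sec:plain}
We first show that the conclusion of~\cite[Theorem~3.2]{GJL} needs neither anchoring nor strict monotonicity.
\begin{theorem}\label{thm:strong}
Under Assumption~\ref{ass}, the iterates of PRG satisfy $\|\w_t-\w_\star\|^2+\EE\|\sigma_t(\cb)-\sigma_\star(\cb)\|^2\to0$ for some Bayesian equilibrium $(\w_\star,\sigma_\star)$.
\end{theorem}
The idea is as follows. A persistent oscillation yields a direction $v$ such that $\sigma_\star\pm v$ are both best responses to $\w_\star$. Each type can then move along $v$ by its own amount. The learner notices only $m$ linear functionals of such a move, so a subspace of finite codimension of these moves leads to other equilibria. PRG has a descent inequality for each of them, and together these inequalities exclude the oscillation.

Under strict monotonicity, more is true.
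\begin{proposition}\label{prop:as}
Under Assumption~\ref{ass}, if $T$ is strictly monotone on $\SCal$, then $\sigma_t(\cb)\to\sigma_\star(\cb)$ almost surely for both PRG and PRG-IE.
\end{proposition}

\section{Almost Sure Divergence with Anchoring}\label{sec:anchor}
We now show that Proposition~\ref{prop:as} fails for PRG-IE in monotone games. Consider games $G(\WCal)$ that share their costs, prior and set $\XCal$, and differ only in the learner's compact convex action set $\WCal\ni0$.
\begin{definition}
A \emph{continuous least-norm method} assigns to each $\WCal$ a sequence $\sigma_t^\WCal\in\Sigma$ such that (i) for each $t$, the map $\WCal\mapsto\sigma_t^\WCal$ is continuous from the Hausdorff metric to $L^2$, and (ii) $\sigma_t^\WCal$ converges in $L^2$ to the generator's strategy in the least-norm equilibrium of $G(\WCal)$.
\end{definition}
PRG-IE started at the origin is such a method. Property (i) holds because $P_\WCal(\w)$ is jointly continuous in $\WCal$ and $\w$, and (ii) is Proposition~\ref{prop:least}.
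\begin{theorem}\label{thm:diverge}
There are games $G(\WCal)$ with $n=3$, $m=7$ and losses linear in the data, satisfying Assumption~\ref{ass} with $L=1$, and an entry $x\in[0,1]$ of the generator's matrix, with the following property. For every continuous least-norm method there is a set $\WCal$ on which this entry of the iterates satisfies
\[
\liminf_{t\to\infty}x_t(\cb)=0\quad\text{and}\quad\limsup_{t\to\infty}x_t(\cb)=1\qquad\text{almost surely.}
\]
In the same game, PRG satisfies $\sum_t|x_{t+1}(\cb)-x_t(\cb)|<\infty$ almost surely.
\end{theorem}
In particular, no fixed schedule of stepsizes and anchoring weights that keeps the least-norm limit can restore almost sure convergence. The theorem rests on the following geometric statement, in which points of $\br^7$ are written $(v,x,u)\in\br\times\br\times\br^5$.
\begin{lemma}\label{lem:key}
There are a probability measure on a compact subset $\Phi$ of the positive quarter of the unit circle, compact convex sets $\BCal(\phi)\subseteq\br\times[0,1]\times\br^5$ depending continuously on $\phi\in\Phi$, and vectors $s_1,s_2,\ldots\in\br^7$ with zero $x$-coordinate, such that $\xi_j(\phi)=P_{\BCal(\phi)}(s_j)$ satisfies:
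\begin{enumerate}
\item[(i)] $\langle s_j,\EE\xi_k-\EE\xi_j\rangle\ge0$ whenever $j\le k$.
\item[(ii)] Almost surely, the $x$-coordinate of $\xi_j$ takes each of the values $0$ and $1$ infinitely often.
\item[(iii)] For some $\bar v$, we have $\EE\xi_j\to(\bar v,0,0)$, and $(\bar v,x,0)\in\BCal(\phi)$ for all $x\in[0,1]$ and $\phi\in\Phi$.
\end{enumerate}
\end{lemma}
The learner enforces the constraints $\langle s_j,\EE\xi-\EE\xi_j\rangle\ge0$ with rapidly decreasing strengths, so a method feels them one at a time. By (i), the least-norm profile satisfying the first $k$ of them is $\xi_k$. The method therefore passes close to every $\xi_k$.

To prove the lemma, we index both types and times by the leaves of a tree. The $x$-coordinate is the normalized depth of their common ancestor, so a narrow spike sweeps across the types. The tree is realized by nested chains of tangent balls in $\br^3$. Membership in a ball is a linear inequality in $(1,p,\|p\|^2)$, which is why five coordinates serve for trees of any depth. Tangency makes it cheap, in the sense of (i), to pass from one ball to the next. The remaining costs grow quadratically with the scale, and are outweighed by the cubic number of smaller balls that fit in a ball.

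\section{Two-Sided Private Information}\label{sec:two}
The proof of Theorem~\ref{thm:strong} uses that the learner's strategy is finite-dimensional. Now let the learner have a type with prior $\pi$, independent of the generator's type. Then $\HCal=L^2(\pi)\times L^2(q)$, and $T$ collects the gradients of each type's expected cost. Both algorithms are defined as before.
\begin{theorem}\label{thm:two}
For every $\gamma\in(0,\sqrt2-1)$ there is a zero-sum Bayesian game with independent types, action sets $[0,1]$ and $[-1,1]$, and a bounded payoff affine in each action, such that $T$ is monotone and $1$-Lipschitz and the following holds. From a suitable initial point, the generator's iterates under PRG do not converge in probability, and they diverge for almost every type.
\end{theorem}
Since the payoff is affine in each action, this is the mixed extension of a game with two pure actions per player. PRG converges weakly in it~\cite[Theorem~3.2]{Mal}, and PRG-IE converges strongly by Proposition~\ref{prop:least}. The concern that motivated anchoring is thus real when both players are informed.

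\section{Conclusions}\label{sec:concl}
In monotone Bayesian regression games with compact action sets, strong convergence follows from the information structure. Anchoring is not needed for it, and can make almost every type oscillate. Our hard games depend on the method or its stepsize, and they use linear losses. We have not determined whether PRG converges almost surely in every game satisfying Assumption~\ref{ass}, nor the least $m$ for which Theorem~\ref{thm:diverge} holds.

\appendix
\section{Further Background Material}
Let $T$ be monotone and $L$-Lipschitz on a Hilbert space, let $\SCal$ be bounded, closed and convex, and put $\alpha=1-(1+\sqrt2)\gamma L>0$. Malitsky proved that PRG then converges weakly to a solution of the VI~\cite[Theorem~3.2]{Mal}. We also need his descent inequality, with errors added. Suppose that $\beta_0,\beta_1\in\SCal$ and $\beta_{t+1}=P_\SCal(\beta_t+e_t-\gamma T\bar\beta_t)$. For a solution $\beta$ and $t\ge2$, define
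\begin{align*}
V_t(\beta)&=\|\beta_t-\beta\|^2+\gamma L\|\beta_t-\bar\beta_{t-1}\|^2+2\gamma\langle T\beta,\beta_{t-1}-\beta\rangle,\\
R_t^2&=\|\beta_t-\beta_{t-1}\|^2+\|\beta_{t+1}-\bar\beta_t\|^2.
\end{align*}
All three terms of $V_t$ are nonnegative.
\begin{lemma}\label{lem:descent}
For $t\ge2$,
\[
V_{t+1}(\beta)\le V_t(\beta)-\alpha R_t^2-2\gamma\langle T\beta,\beta_t-\beta\rangle+2\langle e_t,\beta_{t+1}-\beta\rangle+2\langle e_{t-1},\bar\beta_t-\beta_{t+1}\rangle.
\]
If $e_t\to0$ and $R_t\to0$ along a subsequence, then every weak cluster point of $\beta_{t+1}$ along it is a solution.
\end{lemma}
\begin{proof}
Put $\delta=\bar\beta_t-\beta_{t+1}$. The projection inequality and monotonicity give
\[
\|\beta_{t+1}-\beta\|^2\le\|\beta_t-\beta\|^2-\|\beta_{t+1}-\beta_t\|^2+2\langle e_t,\beta_{t+1}-\beta\rangle+2\gamma\langle T\bar\beta_t,\delta\rangle-2\gamma\langle T\beta,\bar\beta_t-\beta\rangle.
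\]
Testing the previous projection at $\beta_{t+1}$ and at $\beta_{t-1}$, and adding, gives
\[
2\gamma\langle T\bar\beta_{t-1},\delta\rangle\le\|\beta_{t+1}-\beta_t\|^2-R_t^2+2\langle e_{t-1},\delta\rangle.
\]
The Lipschitz bound and Young's inequality give
\[
2\gamma\langle T\bar\beta_t-T\bar\beta_{t-1},\delta\rangle\le\gamma L\big((1+\sqrt2)\|\beta_t-\beta_{t-1}\|^2+\|\beta_t-\bar\beta_{t-1}\|^2+\sqrt2\|\delta\|^2\big).
\]
Adding the three inequalities proves the first claim. For the second, the projection inequality and monotonicity give $\langle T\beta',\beta'-\beta_{t+1}\rangle\ge-o(1)$ along the subsequence, for every $\beta'\in\SCal$. Pass to the weak limit and apply Minty's lemma.
\end{proof}

\section{Postponed Proofs in Sections~\ref{sec:prelim} and~\ref{sec:plain}}
\paragraph{Proof of Proposition~\ref{prop:least}.}
Let $\beta$ be the least-norm solution and $V_t=V_t(\beta)$. Both sequences stay in $\SCal$, so $e_t=\hat\beta_t-\beta_t=(\hat\beta_{t-1}/2-\beta_t)/(t-1)$ is $O(1/t)$. Substituting $\hat\beta_{t-1}=\beta_{t-1}+e_{t-1}$ gives
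\[
e_t=-\beta_{t+1}/(2t)+O(R_t/t+1/t^2).
\]
Insert this in Lemma~\ref{lem:descent}, and use $\|\beta_{t+1}-\beta\|^2\ge V_{t+1}-R_t^2-2\gamma\langle T\beta,\beta_t-\beta\rangle$. For large $t$ we obtain
\[
(t+1)V_{t+1}\le tV_t+b_t,\qquad b_t=-\tfrac{\alpha t}2R_t^2-\langle\beta,\beta_{t+1}-\beta\rangle+O(1/t).
\]
Along any subsequence on which $b_t$ is bounded below, $R_t\to0$. Every weak cluster point $\beta'$ of $\beta_{t+1}$ along it is then a solution, so $\langle\beta,\beta'-\beta\rangle\ge0$. Hence $\limsup b_t\le0$, and summing gives $V_t\to0$.\qed

\paragraph{Proof of Theorem~\ref{thm:strong}.}
Let $\beta_\star=(\w_\star,\sigma_\star)$ be the weak limit. Then $\w_t\to\w_\star$. Let $\BCal(\cb)$ be the compact convex set of minimizers of $\theta_d(\w_\star,\cdot,\cb)$ on $\XCal$, and let $\DCal$ be the set of its measurable selections. Note that $\sigma_\star\in\DCal$.

\emph{Step 1: the iterates approach $\DCal$.} By Lemma~\ref{lem:descent} with $e_t=0$, we have $\sum_tR_t^2<\infty$. Thus $\sigma_{t+1}(\cb)-\sigma_t(\cb)\to0$ almost surely. For such a type, every cluster point $X$ of $\sigma_t(\cb)$ satisfies $X=P_\XCal(X-\gamma\nabla_{\bar X}\theta_d(\w_\star,X,\cb))$, so it lies in $\BCal(\cb)$. Put $\sigma_t'(\cb)=P_{\BCal(\cb)}(\sigma_t(\cb))$. By bounded convergence, $\|\sigma_t'-\sigma_t\|\to0$.

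\emph{Step 2: $T$ is affine on $\{\w_\star\}\times\DCal$.} Fix a type, write $\theta=\theta_d(\w_\star,\cdot,\cb)$, and let $X,X'\in\BCal(\cb)$. Since $\theta$ is constant on $[X,X']$, we have $\langle\nabla\theta(X),X'-X\rangle=0$. So $X'$, like $X$, minimizes $\theta-\langle\nabla\theta(X),\cdot\rangle$ on the whole space, and $\nabla\theta(X')=\nabla\theta(X)$. Thus for $\beta,\beta'\in\{\w_\star\}\times\DCal$, the second components of $T\beta$ and $T\beta'$ agree, and
\begin{equation}\label{eq:flat}
\langle T\beta,\beta'-\beta\rangle=0=\langle T\beta-T\beta',\beta-\beta'\rangle.
\end{equation}
For $\lambda\in[0,1]$ put $\beta^\lambda=\lambda\beta+(1-\lambda)\beta'$ and $T^\lambda=\lambda T\beta+(1-\lambda)T\beta'$. By~\eqref{eq:flat}, every $y\in\HCal$ satisfies
\[
\langle T^\lambda-Ty,\beta^\lambda-y\rangle=\lambda\langle T\beta-Ty,\beta-y\rangle+(1-\lambda)\langle T\beta'-Ty,\beta'-y\rangle\ge0.
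\]
Letting $y$ tend to $\beta^\lambda$ along an arbitrary direction gives $T\beta^\lambda=T^\lambda$.

\emph{Step 3: if $\sigma_\star\pm v\in\DCal$, then $\zeta_t(\cb)=\langle\sigma_t(\cb)-\sigma_\star(\cb),v(\cb)\rangle$ tends to $0$ in $L^1$.} For a scalar function $\varphi$ with $\|\varphi\|_\infty\le1$, put $\beta_\varphi=(\w_\star,\sigma_\star+\varphi v)$. By Step~2, the first component of $T\beta_\varphi-T\beta_\star$ equals $A\varphi$ for a bounded linear map $A:L^\infty\to\br^m$. If $A\varphi=0$, then $T\beta_\varphi=T\beta_\star$. By~\eqref{eq:flat}, $\beta_\varphi$ is then an equilibrium and
\[
V_t(\beta_\varphi)=V_t(\beta_\star)-2\EE[\varphi\zeta_t]+\|\varphi v\|^2.
\]
The left side is nonincreasing, hence at least its limit. Since $\EE[\varphi\zeta_t]\to0$, we get
\begin{equation}\label{eq:uniform}
2\EE[\varphi\zeta_t]\le\|\varphi\|_\infty\Big(V_t(\beta_\star)-\lim_{s\to\infty}V_s(\beta_\star)\Big)\qquad\text{for all }\varphi\in\ker A.
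\end{equation}
Choose finitely many $\varphi_i\in L^\infty$ whose images form a basis of the range of $A$. Write $\sign\zeta_t=\varphi_t^0+\sum_ia_{t,i}\varphi_i$ with $\varphi_t^0\in\ker A$. The numbers $a_{t,i}$ and $\|\varphi_t^0\|_\infty$ are bounded uniformly in $t$. Therefore $\EE|\zeta_t|=\EE[\varphi_t^0\zeta_t]+\sum_ia_{t,i}\EE[\varphi_i\zeta_t]\to0$, by~\eqref{eq:uniform} and weak convergence.

\emph{Step 4: an oscillation produces such a direction.} The functions $d_t=\sigma_t'-\sigma_\star$ are uniformly bounded and tend weakly to $0$. Suppose they do not tend to $0$ in norm. Then some entry $i$ has $\EE|d_{t,i}|\ge\eta>0$ along a subsequence. Put $\psi_t=\frac12\sign d_{t,i}$, and pass to a further subsequence on which $(\psi_t,\psi_td_t)$ converges weakly in $L^2$ to $(\psi,v)$. Then $|\psi|\le\frac12$ and $\EE v_i\ge\eta/2$.

The weights $\lambda_t^\pm=1\pm(\psi_t-\psi)$ are nonnegative. So the pair $(\lambda_t^\pm,\lambda_t^\pm d_t)$ lies, type by type, in the closed convex cone generated by $\{1\}\times(\BCal(\cb)-\sigma_\star(\cb))$. The pairs in $L^2$ with this property form a closed convex set, which is weakly closed. It thus contains the weak limits $(1,\pm v)$. This says that $\sigma_\star\pm v\in\DCal$. Steps~1 and~3 now give $\|v\|^2=\lim\EE[\psi_t\langle d_t(\cb),v(\cb)\rangle]=0$, a contradiction.\qed

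\paragraph{Proof of Proposition~\ref{prop:as}.}
For both methods $\w_t\to\w_\star$. By~\eqref{eq:flat} and strict monotonicity, $\DCal=\{\sigma_\star\}$. Applying this to the selections $P_{\BCal(\cb)}(Y)$ with $Y$ rational shows that $\BCal(\cb)=\{\sigma_\star(\cb)\}$ almost surely.

Fix such a type. Its iterates satisfy the recursion of Lemma~\ref{lem:descent} on $\XCal$, with operator $\nabla_{\bar X}\theta_d(\w_\star,\cdot,\cb)$ and errors tending to $0$. For this finite-dimensional VI, $V_{t+1}\le V_t-\alpha R_t^2+o(1)$. Its solution is unique, so $V_{t+1}\to0$ along any subsequence on which $R_t\to0$. Hence for each $\eta>0$ there is $\delta>0$ such that, for large $t$, $R_t\le\delta$ implies $V_{t+1}\le\eta$. It follows that $V_{t+1}\le\max\{\eta,V_t-\alpha\delta^2/2\}$ for large $t$. Thus $V_t\le\eta$ eventually.\qed

\section{Postponed Proofs in Section~\ref{sec:anchor}}
We build one tree of balls and prove two estimates for it. We then join infinitely many trees to prove Lemma~\ref{lem:key}, and finally construct the game.

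\paragraph{The tree.} Fix an even integer $a\ge64$, and put
\[
N=4a+1,\qquad M=a^3/8,\qquad\omega=44/M.
\]
For any two distinct signed coordinate vectors $e,e'$ of $\br^3$, fix a self-avoiding path in $\mathbb Z^3$ of the following form. It runs straight from $2ae$ to $ae$, then within $[-a,a]^3$ to $ae'$, and then straight to $2ae'$. It visits every lattice point of $[-a+1,a-1]^3$. To obtain it, traverse this inner cube row by row, from a corner to a corner. The two ends have distinct neighbors on the surface of $[-a,a]^3$. The surface graph is $2$-connected, so Menger's theorem joins these neighbors to $\{ae,ae'\}$ by disjoint paths. The whole path has between $a^3$ and $N^3$ vertices, all of norm at most $2a$.

A \emph{bead} $I$ is a closed ball with center $o_I$ and radius $\rho_I$, together with an entry $o_I+\rho_Ie$ and a different exit $o_I+\rho_Ie'$. Its children are the balls of radius $\rho_I/N$ centered at $o_I+2\rho_Iz/N$, where $z$ runs along the path. They lie in $I$ and have disjoint interiors, and consecutive children are tangent. Each tangency point is the exit of one child and the entry of the next. The first child inherits the entry of $I$, and the last inherits its exit. Thus the children are again beads.

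Start with a bead of radius $1$ at depth $0$, and subdivide down to leaves at depth $M+1$. The leaves are ordered along the chain. Let $\mu$ be the probability measure on leaves that splits the mass of each bead equally among its children. For a leaf $j$, let $p_j$ be its center and $j^r$ its ancestor at depth $r$. Put
\[
f_I(p)=1-\|p-o_I\|^2/\rho_I^2.
\]
Call $j$ \emph{good} if $j^{r+1}$ is neither the first nor the last child of $j^r$ for $1\le r\le M$, and
\begin{equation}\label{eq:good}
\sum_{r=1}^M\frac1{f_{j^r}(p_j)}\le44M.
\end{equation}

The good leaves have mass at least $1/2$. Indeed, the first condition fails with probability at most $2M/a^3=1/4$. On the child with lattice position $z$ we have $f_I\ge(4a-2\|z\|)/N$. This is at least $1/10$ for $z\in[-a,a]^3$, and at least $2/N$ for the at most $2a$ other children that are not first or last. Counting first and last children as zero, each term of~\eqref{eq:good} therefore has mean at most $10+aN/a^3\le11$. Markov's inequality excludes a further mass of at most $1/4$.

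For a bead $I$ at depth $r\in\{1,\dots,M\}$, a leaf $l$ and $0\le i\le M$, define
\[
F_I=\omega f_I+\frac{2r-1}{2M^2},\qquad
Q_{l,i}=\sum_{r=1}^iF_{l^r}=\omega\sum_{r=1}^if_{l^r}+\frac12\Big(\frac iM\Big)^2.
\]
Note that $\omega f_I\le F_I\le\omega(f_I+1)\le2\omega$. Let $i(j,l)$ be the number of $r\in\{1,\dots,M\}$ with $j^r=l^r$.

\begin{lemma}\label{lem:margin}
Let $j$ be good, let $l$ be any leaf, and let $i=i(j,l)$. For $0\le i'\le M$, with $x=i/M$ and $x'=i'/M$,
\[
Q_{l,i'}(p_j)-Q_{l,i}(p_j)\le x(x'-x)-\tfrac12(x'-x)^2.
\]
\end{lemma}
\begin{proof}
If $l^r\ne j^r$, these balls have equal radii and disjoint interiors. With $s=\|p_j-o_{j^r}\|/\rho_{j^r}\le1$, this gives
\[
-f_{l^r}(p_j)\ge(2-s)^2-1\ge1-s^2=f_{j^r}(p_j).
\]
So, whether $i'$ is above or below $i$, the left side of the claim is at most $-\omega\sum_rf_{j^r}(p_j)+\frac12(x'^2-x^2)$, where the sum is over $\min(i,i')<r\le\max(i,i')$. By Cauchy--Schwarz and~\eqref{eq:good}, $\omega\sum_rf_{j^r}(p_j)\ge(x'-x)^2$.
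\end{proof}

\begin{lemma}\label{lem:cost}
There is an absolute constant $C$ such that any good leaves $j<k$ satisfy
\[
\Delta_{jk}:=\sum_{r=1}^M\big[\mu(j^r)F_{j^r}(p_j)-\mu(k^r)F_{k^r}(p_j)\big]\le\frac Ca\,m_{jk},
\]
where $m_{jk}$ is the mass of the leaves strictly between $j$ and $k$.
\end{lemma}
\begin{proof}
Let $s$ be the first depth with $j^s\ne k^s$. The terms with $r<s$ vanish, so assume $s\le M$. The siblings $J=j^s$ and $K=k^s$ have the same mass $\mu_0$ and radius $\rho$. Suppose $K$ comes $h\ge1$ places after $J$. Every point of $K$ is within $D\rho$ of $p_j$, where $D=\min\{4h,2N\}$. Hence the term with $r=s+t$ is at most
\begin{equation}\label{eq:term}
\omega\mu_0a^{-3t}(2+D^2N^{2t})\le2\omega\mu_0D^2(25/a)^t.
\end{equation}
If $h\ge2$, then $m_{jk}\ge h\mu_0/2$ and $D^2\le8hN$. Summing~\eqref{eq:term} gives $\Delta_{jk}=O(\omega a\,m_{jk})$.

Now let $h=1$, so that $D=4$. The terms with $t\ge1$ sum to $O(\omega\mu_0/a)$. The term with $t=0$ equals $\omega\mu_0(f_J-f_K)(p_j)$. The function $f_J-f_K$ is affine, has gradient of norm $4/\rho$, and vanishes at the exit of $J$. Let $h'$ be the number of children of $J$ after $j^{s+1}$. Since $j$ is good, $h'\ge1$. The point $p_j$ is within $(2h'+2)\rho/N$ of the exit, so this term is at most $16\omega\mu_0h'/N$. Thus $\Delta_{jk}=O(\omega\mu_0h'/a)$. Since $m_{jk}\ge h'\mu_0/N^3$, we get $\Delta_{jk}=O(\omega a^2m_{jk})$.

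In both cases the claim follows from $\omega=352/a^3$.
\end{proof}

\paragraph{Proof of Lemma~\ref{lem:key}.}
For each round $\nu=1,2,\dots$, take a tree with $a_\nu=2^{\nu+5}$ and root centered at $(4\nu,0,0)$. A type is a sequence $(l_\nu)$ of leaves, one per round, drawn independently from the measures $\mu$. The space of these sequences is a Cantor set. We identify it homeomorphically with a subset $\Phi$ of the quarter circle. The indices $j$ are the good leaves, listed round by round in their order.

\emph{The sets and vectors.} Put $\Pi(p)=(1,p,\|p\|^2)\in\br^5$. Identify each polynomial $Q_{l,i}$ with its coefficient vector, so that $Q_{l,i}(p)=\langle Q_{l,i},\Pi(p)\rangle$. Choose $\kappa_1,\kappa_2,\ldots>0$ in turn, so small that every vector $u=\kappa_\nu Q_{l,i}$ of round $\nu$ satisfies
\begin{equation}\label{eq:kappa}
\|u\|\le\frac1{4M_\nu^2},\qquad
\frac{|\langle u,\Pi(p_j)\rangle|}{\kappa_{\nu'}}\le2^{-\nu}\quad\text{for all leaves $j$ of rounds $\nu'<\nu$.}
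\end{equation}
Let $U_1=1$ and $U_{\nu+1}=U_\nu+C/a_\nu+2^{1-\nu}$, and let $\bar v=\lim U_\nu<\infty$. For $j$ in round $\nu$, define
\[
v_j=U_\nu+\frac C{a_\nu}\,\mu(\text{leaves before }j),\qquad s_j=\big(v_j,\ 0,\ \Pi(p_j)/\kappa_\nu\big).
\]
For a type $\phi=(l_\nu)$, define
\[
\BCal(\phi)=[0,\bar v]\times\overline{\conv}\big\{(i/M_\nu,\ \kappa_\nu Q_{l_\nu,i}):\nu\ge1,\ 0\le i\le M_\nu\big\}.
\]
If two types agree before round $\nu$, their sets are within Hausdorff distance $1/(2M_\nu^2)$, by~\eqref{eq:kappa}. So $\BCal$ is continuous.

\emph{The projections.} Let $j$ be in round $\nu$, and put $i=i(j,l_\nu)$, $x=i/M_\nu$ and $u=\kappa_\nu Q_{l_\nu,i}$. We claim that
\begin{equation}\label{eq:xi}
\xi_j(\phi)=(v_j,x,u).
\end{equation}
By the characterization of projections, it suffices to show, for each generating point $(x',u')$ of the convex hull, that
\[
\langle\Pi(p_j)/\kappa_\nu,u'-u\rangle-x(x'-x)-\langle u,u'-u\rangle\le0.
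\]
The last term has absolute value at most $1/(2M_\nu^2)$. If $(x',u')$ is another point of round $\nu$, Lemma~\ref{lem:margin} bounds the first two terms together by $-1/(2M_\nu^2)$, as required.

Suppose $(x',u')$ belongs to another round. Every bead $I$ of that round has $f_I(p_j)\le-3$, so $\langle\Pi(p_j),u'\rangle\le0$. If $i=0$, then $(x,u)=0$ and we are done. If $i\ge1$, the first two terms total at most $x^2-Q_{l_\nu,i}(p_j)$, since $x'\ge0$. By Lemma~\ref{lem:margin} with $i'=0$, this is at most $-x^2/2\le-1/(2M_\nu^2)$. This proves~\eqref{eq:xi}.

\emph{Property (i).} By~\eqref{eq:xi}, the $u$-part of $\EE\xi_j$ is $\kappa_\nu\sum_r\mu(j^r)F_{j^r}$. If $k>j$ is in the same round, then
\[
\langle s_j,\EE\xi_k-\EE\xi_j\rangle=v_j(v_k-v_j)-\Delta_{jk}\ge0,
\]
by $v_j\ge1$ and Lemma~\ref{lem:cost}. If $k$ is in a later round, then $v_j(v_k-v_j)\ge2^{1-\nu}$. The $u$-part of $\EE\xi_k$ contributes at least $-2^{-\nu}$, by~\eqref{eq:kappa}. The $u$-part of $-\EE\xi_j$ contributes at least $-2\omega_\nu\sum_{r\ge1}a_\nu^{-3r}\ge-2^{-\nu}$. The total is again nonnegative.

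\emph{Property (ii).} The leaves $l_\nu$ are independent, and each is good with probability at least $1/2$. So almost surely infinitely many are good, and $x=1$ at each such index $j=l_\nu$. Every round also contains a good leaf $j$ with $j^1\ne l_\nu^1$, since $\mu(l_\nu^1)<1/2$. There $x=0$.

\emph{Property (iii).} In~\eqref{eq:xi} we have $v_j\to\bar v$, $\EE x\le a_\nu^{-3}$ and $\|u\|\le1/(4M_\nu^2)$. The closed convex hull contains $(0,0)$ and $\lim_\nu(1,\kappa_\nu Q_{l_\nu,M_\nu})=(1,0)$.\qed

\paragraph{Proof of Theorem~\ref{thm:diverge}.}
\emph{The games.} The generator's action is $(\tau,\xi)\in\br^2\times\br^7$, with $\xi=(v,x,u)$. It ranges over
\[
\XCal=\conv\big(\{0\}\cup\{(\phi,\xi):\phi\in\Phi,\ \xi\in\BCal(\phi)\}\big).
\]
This set is compact because $\BCal$ is continuous. For $\phi\in\Phi$ we have $\langle\phi,\tau\rangle\le1$ on $\XCal$, with equality exactly on $\{\phi\}\times\BCal(\phi)$. For $\w=(\w',w_7)\in\br^6\times\br$, let
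\[
\theta_l=\langle\w',(v,u)\rangle+w_7,\qquad\theta_d=-\langle\w',(v,u)\rangle-\langle\phi,\tau\rangle.
\]
To put this in the form~\eqref{eq:cost}, store the action isometrically as the $3\times7$ matrix with rows $(v,u,0)$, $(\tau_1,x,0,\dots,0)$ and $(\tau_2,0,\dots,0)$. For the learner, take $\cb_l=(1,0,0)$, $f_l=\bar\x^\top\w$ and $\Omega_l=w_7$. For the generator, take $\cb=(1,\phi_1,\phi_2)$, targets $(z_i)=(1,0,0)$, $f_d=-z\,\bar\x^\top\w-(1-z)\bar x_1$ and $\Omega_d=0$, where $\bar x_1$ is the first entry of $\bar\x$. The operator $T$ is affine, with a skew-adjoint linear part of norm $1$. So Assumption~\ref{ass} holds with $L=1$.

The equilibria are the saddle points of $\mathcal L(\w,\sigma)=\EE[\theta_l+\langle\phi,\tau\rangle]$, which the learner minimizes and the generator maximizes. They form the product of the two players' sets of optimal strategies.

\emph{Truncated games.} Let $\mathbf n_j\in\br^7$ consist of the $(v,u)$-part of $s_j$, followed by $-\langle s_j,\EE\xi_j\rangle$. For positive numbers $\epsilon_j$, let $\WCal_k=\conv\{0,\epsilon_1\mathbf n_1,\dots,\epsilon_k\mathbf n_k\}$. Then
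\[
\min_{\w\in\WCal_k}\mathcal L(\w,\sigma)=\EE\langle\phi,\tau\rangle+\min\Big\{0,\ \min_{j\le k}\epsilon_j\langle s_j,\EE\xi-\EE\xi_j\rangle\Big\}\le1.
\]
Equality holds exactly on the set $\ZCal_k$ of strategies with $\tau=\phi$ and $\xi\in\BCal(\phi)$ almost surely, and $\langle s_j,\EE\xi-\EE\xi_j\rangle\ge0$ for all $j\le k$. By Lemma~\ref{lem:key}(i), $\sigma^{(k)}=(\phi,\xi_k)$ lies in $\ZCal_k$. So $\ZCal_k$ is the generator's optimal set. For $\sigma\in\ZCal_k$, the projection inequality for $\xi_k$ gives
\[
\langle\sigma^{(k)},\sigma-\sigma^{(k)}\rangle\ge\langle s_k,\EE\xi-\EE\xi_k\rangle\ge0.
\]
Thus $\sigma^{(k)}$ is the least-norm element of $\ZCal_k$, whatever the values of the $\epsilon_j$.

\emph{The hard game.} Fix a continuous least-norm method and take $\epsilon_1=1$. Given $\WCal_k$, choose $t_k>t_{k-1}$ with $\|\sigma_{t_k}^{\WCal_k}-\sigma^{(k)}\|<2^{-k}$. By continuity, this inequality persists for all action sets within some Hausdorff distance $\delta_k\in(0,2^{-k})$ of $\WCal_k$. Choose $\epsilon_{k+1}$ with $\epsilon_{k+1}\|\mathbf n_{k+1}\|\le\min_{i\le k}\delta_i$.

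The set $\WCal=\conv\{0,\epsilon_1\mathbf n_1,\epsilon_2\mathbf n_2,\dots\}$ is compact, and is within $\delta_k$ of $\WCal_k$ for every $k$. Hence $\sum_k\|\sigma_{t_k}^\WCal-\sigma^{(k)}\|^2<\infty$, and $\sigma_{t_k}^\WCal-\sigma^{(k)}\to0$ almost surely. Lemma~\ref{lem:key}(ii) gives the first claim.

\emph{PRG in this game.} For any measurable $\chi:\Phi\to[0,1]$, let $\beta_\chi$ be the profile with $\w=0$, $\tau=\phi$ and $\xi=(\bar v,\chi,0)$. It is an equilibrium of $G(\WCal)$, by Lemma~\ref{lem:key}(i) and (iii). The operator $T$ does not depend on $x$ and has zero $x$-component. Therefore
\[
V_t(\beta_\chi)=V_t(\beta_{1/2})-2\EE[x_t(\chi-\tfrac12)]+\text{a constant independent of }t.
\]
The left side is nonincreasing in $t$ for every $\chi$. Taking $\chi$ to be the indicator of $\{x_{t+1}<x_t\}$ gives $\EE|x_{t+1}-x_t|\le V_t(\beta_{1/2})-V_{t+1}(\beta_{1/2})$. These bounds are summable, which proves the second claim.\qed

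\section{Postponed Proofs in Section~\ref{sec:two}}
\paragraph{Proof of Theorem~\ref{thm:two}.}
\emph{The target sequence.} The generator's type is $(c_1,c_2)$, with $c_1$ standard normal and $c_2$ an independent uniform angle. For $k\ge0$, let
\[
H_k=\sum_{i=1}^k\frac1i,\qquad p_k=\tfrac14\cos(c_1H_k+c_2)+2^{-k-2}.
\]
Then $\|p_k\|_\infty\le1/2$ and
\begin{equation}\label{eq:dist}
16\|p_k-p_l\|^2=1-e^{-(H_k-H_l)^2/2}+(2^{-k}-2^{-l})^2.
\end{equation}
In particular, for $l\ge j\ge1$,
\begin{equation}\label{eq:closer}
\|p_j-p_{j-1}\|\le\frac1{4j},\qquad\|p_l-p_{j-1}\|^2-\|p_l-p_j\|^2\ge4^{-j-2}.
\end{equation}

\emph{The game.} The learner has type $j\ge1$ with probability $\pi_j=1/(j(j+1))$. With actions $w\in[0,1]$ and $x\in[-1,1]$, the learner pays the generator $\epsilon_jw\,(g_j(\cb)x-h_j)$. We will choose bounded functions $g_j$ with $\|g_j\|=1$, numbers $h_j$, and $\epsilon_j>0$ with $\epsilon_j(\|g_j\|_\infty+|h_j|)\le2^{-j}$. Then $T$ is affine, with a skew-adjoint linear part of norm at most $1$.

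Put $\ell_j(\sigma)=\langle g_j,\sigma\rangle-h_j$, $b_j=\sqrt{\pi_j}\,w_j$ and $\eta_j=\gamma\epsilon_j\sqrt{\pi_j}$. PRG reads
\begin{align*}
b_{j,t+1}&=P_{[0,\sqrt{\pi_j}]}\big(b_{j,t}-\eta_j\ell_j(2\sigma_t-\sigma_{t-1})\big),\\
\sigma_{t+1}&=P_{[-1,1]}\Big(\sigma_t+\sum_j\eta_j(2b_{j,t}-b_{j,t-1})g_j\Big).
\end{align*}
Start from $\beta_0=\beta_1=(0,p_0)$. Let $G_k$ be the game in which the payoffs of types $j>k$ are zero. We choose the data inductively so that, for some time $t_k$ and function $r_k$:
\begin{enumerate}
\item[(a)] the iterates of $G_k$ equal $(0,r_k)$ for all $t\ge t_k$, and $\|r_k-p_k\|_\infty\le4^{-k-4}$;
\item[(b)] $\ell_i(r_k)>0$ and $\ell_i(p_l)>0$ whenever $1\le i\le k\le l$.
\end{enumerate}
For $k=0$, take $t_0=0$ and $r_0=p_0$.

\emph{The inductive step.} Let $d=\|p_{k+1}-r_k\|/2$. By~\eqref{eq:closer} and (a), every $p_l$ with $l>k$ is strictly closer to $p_{k+1}$ than to $r_k$, and $0<d<\sqrt{\pi_{k+1}}/2$. Set $g_{k+1}=(p_{k+1}-r_k)/(2d)$, and choose $h_{k+1}$ so that
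\[
\ell_{k+1}(\sigma)=\frac{\|\sigma-r_k\|^2-\|\sigma-p_{k+1}\|^2}{4d}.
\]
Then $\ell_{k+1}(p_l)>0$ for $l>k$. By (b), the segment $[r_k,p_{k+1}]$ has a supremum-norm neighborhood $\mathcal U$ on which $\ell_1,\dots,\ell_k$ are positive and $\|\sigma\|_\infty<1$.

Let $\eta=\eta_{k+1}$ tend to $0$. Over any fixed horizon, the iterates of $G_{k+1}$ tend uniformly to those of $G_k$. Since $\ell_i(r_k)>0$, the projection makes $b_1,\dots,b_k$ exactly zero at times $t_k+2$ and $t_k+3$, for small $\eta$. They stay zero while the reflected iterates remain in $\mathcal U$. During this period the generator's projection is inactive and $\sigma_t$ moves parallel to $g_{k+1}$. Until $b=b_{k+1}$ is first clipped, $b$ and $s=\ell_{k+1}(\sigma)$ obey
\[
b_{t+1}=b_t-\eta(2s_t-s_{t-1}),\qquad s_{t+1}=s_t+\eta(2b_t-b_{t-1}).
\]
Count time from $t_k+3$, where $(b,s)=(0,-d)+o(1)$. On $\eta t\le4$ this linear recursion is bounded and has increments $O(\eta)$. It is therefore Euler's scheme for $\dot b=-s$, $\dot s=b$, with errors $O(\eta^2)$ per step. Uniformly on this range,
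\[
(b_t,s_t)=(d\sin\eta t,\,-d\cos\eta t)+o(1).
\]
Consequently the iterates and their reflections remain in $\mathcal U$, and $b$ stays below $\sqrt{\pi_{k+1}}$. Also $b$ increases while $\eta t\le1$, so it is first clipped at zero after half a period, when $s=d+o(1)$. From then on $b=0$, and $\sigma_t$ is constant after one more step of size $O(\eta)$. Its final value is
\[
r_{k+1}=r_k+2dg_{k+1}+o(1)=p_{k+1}+o(1)
\]
in supremum norm. Thus (a) and (b) hold at $k+1$, with some $t_{k+1}>t_k$, for all small $\epsilon_{k+1}$. We also take $\epsilon_{k+1}$ so small that the iterates of $G_{k+1}$ and $G_k$ differ by at most $2^{-k-1}$ in supremum norm up to time $t_k$.

\emph{The limit.} At each fixed time, the iterates of $G_k$ converge uniformly to those of the full game. In that game, therefore, $\|\sigma_{t_k}-p_k\|_\infty\le2^{-k}+4^{-k-4}$. By~\eqref{eq:dist}, $(p_k)$ is not Cauchy in $L^2$. The $\sigma_t$ are uniformly bounded, so they do not converge in probability. Finally, if $c_1\ne0$, the angles $c_1H_k+c_2$ are unbounded and have vanishing increments. Every point of $[-1/4,1/4]$ is then a cluster point of $\sigma_t(\cb)$.\qed

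\end{document}
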